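# On Universal Compression of Distributed Identical Sources from an Arbitrary Memoryless Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training sequence common to the encoder and the decoder can remove much of the redundancy of universal compression. Beirami and Fekri asked how much of this gain survives when only the decoder stores the sequence, and gave an upper bound for smooth parametric families. We study the question for an arbitrary class of memoryless sources on $k$ letters, with error probability $p_e$ and a public random seed.

We prove that two parties holding *independent* training sequences of length $m$ can emulate any compressor that uses a *common* sequence of length $\lfloor(1-\delta)m\rfloor$, for $O(\delta^{-1}\log k\,\log(1/p_e))$ extra bits on average. This penalty does not depend on the class, the compressor, or any sequence length. Its order is optimal for large alphabets and small $\delta$ and $p_e$.

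When the encoder holds only a message of length $n>m$, the same redundancy is achievable up to a factor $n/((1-\delta)(n-m))$ and a penalty independent of $n$ and $m$. The factor $n/(n-m)$ is optimal in the worst case over classes. The seed can be removed at an additive cost logarithmic in the amount of data at the encoder.

## I. Introduction

A receiver often collects data from several places that do not communicate with one another. If the streams are correlated symbol by symbol, the Slepian-Wolf theorem [2] shows that separate encoding costs nothing in rate. Mirrors of one server are related in another way. Their outputs are independent draws from the same unknown source, so data from one mirror is useful only for learning how to compress data from another.

Beirami and Fekri [1] formalized this as Universal Compression of Distributed Identical Sources (UC-DIS). The decoder has memorized $m$ letters from one source, and the encoder must convey $n$ letters from the other. They showed that this memory is useless to a strictly lossless code. For almost lossless codes and smooth parametric families, they bounded the redundancy by that of a common memory plus a penalty. Their later work [3] treats correlated parameters, again under regularity conditions.

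The scheme of [1] depends on the asymptotic normality of the maximum likelihood estimate, which tells the encoder how uncertain the decoder is. No such description is available for a general class of sources, or for a compressor built from a dictionary or a trained network. The question is whether the gain belongs to smooth models, or follows just from the two sources being identical.

In this paper, we show that for memoryless sources on a finite alphabet it is enough that the sources be identical. Our codes use a public random seed, which we later remove at a logarithmic cost.

- If the encoder has its own $m$ letters, any compressor with a slightly shorter common memory can be emulated with a penalty independent of $n$ and $m$. The error guarantee holds for every memoryless source, including those for which the compressor was not designed.
- If the encoder has only the message, the message itself can serve as its sample. The decoder's memory is then usable until the training length reaches about $n$.
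- We give a converse for every class. We also construct classes on large alphabets for which neither the order of the first penalty nor the cutoff at $n$ can be improved.

The closest work outside UC-DIS is compression with uncertain priors, due to Juba, Kalai, Khanna and Sudan [4] and to Braverman and Juba [5]. It assumes that the two parties' distributions agree within a known factor. We borrow its hashing step, but make no such assumption on the trained models.

We stabilize the compressor by bagging [6], whose assumption-free stability was shown in [7]. Using one sample as a stand-in for another is the idea behind conformal prediction [8]. Our main tool, Lemma 3, compares two kinds of bagging on independent samples. It is proved by the tensorization method of reverse hypercontractivity [9], which was applied to coding converses in [10].

Sec. II fixes notation, and Sec. III defines the coding problem. The results are stated in Sec. IV, discussed in Sec. V, and proved in Sec. VI. Sec. VII concludes.

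## II. Background Review

Let $\mathcal A$ be an alphabet of size $k\ge2$, and let $\mathcal P$ be any nonempty set of distributions on $\mathcal A$. A source emits independent letters with law $P$. A letter may itself be a packet with arbitrary internal dependence. We write $\log$ and $\ln$ for the binary and natural logarithms, and $v^+=\max\{v,0\}$.

**Definition 1.** A *compressor with memory $t$* is a strictly positive conditional distribution $Q(x^n|s^t)$. Its redundancy is
$$R(Q,P)=\mathbf E\log\frac1{Q(X^n|S^t)}-nH(P),$$
where all letters of $X^n$ and $S^t$ are independent with law $P$. A compressor with $n=1$ is a *predictor*.

Shannon coding realizes these lengths within one bit when both ends know $s^t$. The average minimax redundancy with a common memory, and the *learning curve* of the class, are
$$\bar R_{\rm M}(n,t)=\inf_Q\sup_{P\in\mathcal P}R(Q,P),\qquad \rho_j=\bar R_{\rm M}(1,j).$$
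Predicting one letter at a time gives
$$\bar R_{\rm M}(n,t)\le\sum_{i=0}^{n-1}\rho_{t+i}.\tag{1}$$

For a smooth family with $d$ parameters, [1] gives $\bar R_{\rm M}(n,m)\approx\frac d2\log(1+\frac nm)$. Its penalty for keeping the memory at the decoder alone is $\frac d2\log(1+\frac2d\ln\frac1{p_e})$.

## III. Problem Setup

The encoder holds a message $X^n$ and a private memory $Z^u$. The decoder holds a memory $Y^m$. All these letters are independent with the same unknown law $P$. We write
$$N=n+u$$
for the number of letters seen by the encoder. The setup of [1] is $u=0$. The case $u>0$ describes a mirror that has kept traffic which this receiver never saw.

**Definition 2.** A *distributed code* uses a seed $\omega$ that is independent of the data and known at both ends. The encoder maps $(x^n,z^u,\omega)$ to a binary word, whose length we denote by $l$. For each $(y^m,\omega)$, the decoder has a prefix-free set of words and a map from this set to $\mathcal A^n$. An error occurs unless the transmitted word is in the set and is mapped to $x^n$. The code is *deterministic* if it does not use $\omega$.

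Thus the decoder must find the end of the codeword by itself, and there is no feedback. Following [1], we compare three strategies.

- **UComp** uses no memory and has redundancy $\bar R_{\rm M}(n,0)$.
- **UCompM** has $Y^m$ at both ends and has redundancy $\bar R_{\rm M}(n,m)$.
- **DUCompM** uses a distributed code and has redundancy
$$\bar R^{p_e}_{\rm D}(n,m,u)=\inf\ \sup_{P\in\mathcal P}\{\mathbf E\,l-nH(P)\}.$$
The infimum is over codes with error probability at most $p_e$ for every $P\in\mathcal P$.

Throughout, $n,m\ge1$, $0<p_e\le\frac12$ and $0<\delta<1$. For an integer $j$ we write $j_\delta=\lfloor(1-\delta)j\rfloor$.

## IV. Performance Evaluation: Results on the Average Minimax Redundancy

We begin with the benchmark. Allowing errors can shorten a code by about $p_e$ times its length [12]. Apart from such a saving, DUCompM cannot beat UCompM.

**Proposition 1.** For every class and every $u$,
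$$\bar R^{p_e}_{\rm D}(n,m,u)\ge\bar R_{\rm M}(n,m)-p_e\,n\log k-1.$$

Our main result shows that independent memories are almost as good as a common one.

**Theorem 2.** Let $u\ge m$, and let $Q$ be any compressor with memory $t=m_\delta$. There is a distributed code such that, for every distribution $P$ on $\mathcal A$ and every fixed message $x^n$, the error probability is at most $p_e$ and
$$\mathbf E\,l\le\mathbf E\log\frac1{Q(x^n|S^t)}+\mathcal F_1,\qquad \mathcal F_1=\frac5\delta\ln(30k)\log\frac2{p_e}.$$
In particular, for every class,
$$\bar R^{p_e}_{\rm D}(n,m,u)\le\bar R_{\rm M}(n,m_\delta)+\mathcal F_1.$$

The product of the three factors in $\mathcal F_1$ is necessary, however much data the encoder has.

**Theorem 3.** Let $\delta\le\frac18$, $p_e\le(\delta/8)^4$ and $n\ge m\ge\delta^{-2}\ln\frac1{p_e}$. For all $k$ sufficiently large in terms of these parameters, there is a class such that, for every $u$,
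$$\bar R^{p_e}_{\rm D}(n,m,u)\ge\bar R_{\rm M}(n,m_\delta)+\frac1{2000\,\delta}\ln k\,\log\frac1{p_e}.$$

Next, we drop the requirement that the encoder have a memory.

**Theorem 4.** Let $u\ge0$. For $0\le i<n$, let $q_i$ be any predictor with memory $\min\{m_\delta+i,N_\delta\}$. There is a distributed code such that, for every distribution $P$ on $\mathcal A$, the error probability is at most $p_e$ and
$$\mathbf E\,l-nH(P)\le\sum_{i=0}^{n-1}R(q_i,P)+\mathcal F_2,\qquad \mathcal F_2=\frac{50}{\delta^2}\ln(30k)\log\frac{10}{\delta p_e}.$$
In particular, for every class,
$$\bar R^{p_e}_{\rm D}(n,m,u)\le\sum_{i=0}^{n-1}\rho_{\min\{m_\delta+i,\,N_\delta\}}+\mathcal F_2.\tag{2}$$

For the setup of [1], this gives a direct comparison with UCompM.

**Corollary 5.** For every class and all $m<n$,
$$\bar R^{p_e}_{\rm D}(n,m,0)\le\frac n{(1-\delta)(n-m)}\,\bar R_{\rm M}(n,m_\delta)+\mathcal F_2.$$

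The truncation of the learning curve in (2) cannot be avoided.

**Theorem 6.** Fix $n,m,u$ and a nonincreasing, eventually zero sequence of integers $w_0,w_1,\dots$ with $w_0\ge1$. For every large integer $b$, there is a class on an alphabet with $\log k=bw_0+\log b$ such that $\rho_j\le bw_j+O(1)$ for all $j$, and
$$\bar R^{p_e}_{\rm D}(n,m,u)\ge\sum_{i=0}^{n-1}b\,w_{\min\{m+i,\,N-1\}}-p_e\,n\log k-O(1).$$
The $O(1)$ terms depend only on $n,m,u$ and the sequence $w$.

Finally, the seed is not essential.

**Proposition 7.** Theorems 2 and 4 and Corollary 5 hold for deterministic codes after two changes to the penalties: $p_e$ is replaced in them by $p_e/(N\log k)$, and they are multiplied by an absolute constant.

## V. Discussion on the Results

*When separation costs nothing to first order.* Consider a sequence of problems with $m\to\infty$ and $p_e\le1/(n\log k)$. Suppose that
$$\log k\,\log(1/p_e)=o\big(\bar R_{\rm M}(n,m)\big),$$
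and that $\bar R_{\rm M}(n,m')\sim\bar R_{\rm M}(n,m)$ whenever $m'\sim m$. Let $\delta\to0$ slowly. Proposition 1, Theorem 2 and Corollary 5 then give
$$\bar R^{p_e}_{\rm D}(n,m,u)\sim\bar R_{\rm M}(n,m)\qquad\text{if }u\ge m\text{ or }m=o(n).$$
This is a counterpart of the Slepian-Wolf theorem at the level of redundancy. It requires no parametrization of the class.

*What the decoder's memory buys.* If $\delta$ and the penalty are ignored, (1) and (2) give the following achievable redundancies.

| Strategy | Achievable redundancy |
|---|---|
| UComp | $\sum_{i<n}\rho_i$ |
| UCompM | $\sum_{i<n}\rho_{m+i}$ |
| DUCompM | $\sum_{i<n}\rho_{\min\{m+i,\,n+u\}}$ |

For $u=0$ and $m\ge n$, every letter is coded about as well as if the rest of the message had already been seen. For example, the add-one predictor gives $\rho_j\le\frac{(k-1)\log e}{j+1}$ for the class of all distributions (see [11, Eq. (5)]). Then (2) is at most $\frac{(k-1)\log e}{1-\delta}+\mathcal F_2$ for every $n$, whereas the redundancy of UComp grows like $\frac{k-1}2\log n$.

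*What it cannot buy.* Take $u=0$ and $w_j=\mathbf 1\{j<n\}$ in Theorem 6. As $k\to\infty$,
$$\frac{\bar R^{p_e}_{\rm D}(n,m,0)}{\log k}\ge(1-p_e)n-o(1),\qquad\frac{\bar R_{\rm M}(n,t)}{\log k}\le(n-t)^++o(1).$$
Meanwhile $\mathcal F_2/\log k$ is bounded independently of $n$ and $k$. Letting $n\to\infty$ with $m/n$ fixed, and then $\delta,p_e\to0$, shows that the factor $n/(n-m)$ in Corollary 5 is optimal. When $m_\delta\ge n$, no finite factor works for all classes. In this example a common memory makes the message almost free, while a decoder-only memory gives almost no compression.

*Scope.* Theorems 3 and 6 are worst-case statements, and particular classes can do better. For small $d$, the parametric penalty of [1] is smaller than ours. We assume independent letters, so a single path of a Markov source is not covered. Our decoder searches exhaustively, and we make no claim of computational efficiency.

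## VI. Technical Analysis

### A. Proof of Proposition 1

All three converses use the following lemma.

**Lemma 1.** Let $(X^n,Y^m,Z^u)$ have any joint law, with $X^n$ confined to a set $\mathcal X$ of at most $2^B$ strings. Suppose that a distributed code has error probability at most $\epsilon$ under this law. Then some strictly positive conditional distribution $Q$ on $\mathcal X$ satisfies
$$H(X^n|Y^m)\le\mathbf E\log\frac1{Q(X^n|Y^m)}\le\mathbf E\min\{l,B\}+\epsilon B+1.$$

*Proof.* Put
$$Q_\omega(x|y)=\frac1{2|\mathcal X|}+\frac12\sum_c2^{-|c|},$$
where the sum is over the words $c$ that are decoded to $x$ given $(y,\omega)$. By Kraft's inequality, $\sum_xQ_\omega(x|y)\le1$. The quantity $\log(1/Q_\omega(X^n|Y^m))$ is always at most $B+1$, and it is at most $\min\{l,B\}+1$ when there is no error. Average $Q_\omega$ over $\omega$ and normalize. Jensen's inequality gives the second bound, and nonnegativity of divergence gives the first. ∎

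For Proposition 1, take $\mathcal X=\mathcal A^n$ and $B=n\log k$. The resulting $Q$ depends only on the code, so the same $Q$ serves every $P\in\mathcal P$. ∎

### B. Proof of Theorem 2

The encoder must bound the code length that the decoder's model assigns to the message, without seeing the decoder's data. Each party will erase a small random part of its memory and average the resulting models. The encoder takes a geometric mean and the decoder an arithmetic mean. We show that the gap between these two means pays for the fluctuation between the two samples.

Set
$$\eta=\frac\delta2,\qquad\lambda=1-\eta,\qquad\Gamma=30k,\qquad a=\frac\eta{2\ln\Gamma}.$$
Note that $\eta\le\frac12$ and $\ln\Gamma\ge4$.

**Lemma 2.** For $0<g\le\Gamma$,
$$g^{a\lambda}+(\eta+\lambda g)^{-a}\le2.$$

*Proof.* Write $g=e^y$ and $h(y)=\ln(\eta+\lambda e^y)$, and call the left side $\phi(y)$. Then
$$\phi'(y)=a\lambda\big(e^{a\lambda y}-e^{y-(1+a)h(y)}\big),$$
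which has the sign of $\psi(y)=(a\lambda-1)y+(1+a)h(y)$.

The function $\psi$ is convex, with $\psi(0)=0$ and $\psi'(0)=2a\lambda-\eta<0$. So $\psi$ is positive for $y<0$. For $y>0$ it starts negative and changes sign at most once. Hence the maximum of $\phi$ on $(-\infty,\ln\Gamma]$ is attained at $0$ or at $\ln\Gamma$. At the first point, $\phi(0)=2$.

At the second point, $\ln(1/\lambda)\le2\eta\le\frac\eta2\ln\Gamma$ gives $h(\ln\Gamma)\ge\ln(\lambda\Gamma)\ge(1-\frac\eta2)\ln\Gamma$. With $v=a\ln\Gamma=\eta/2$,
$$\phi(\ln\Gamma)\le e^{v(1-\eta)}+e^{-v(1-\eta/2)}=2e^{-v\eta/4}\cosh\big(v(1-\tfrac{3\eta}4)\big)\le2e^{-v\eta/4+v^2/2}=2.\qquad∎$$

For $z\in\mathcal A^m$, let $\tilde z$ be obtained by replacing each letter with an erasure $*$, independently with probability $\eta$. For a function $G:(\mathcal A\cup\{*\})^m\to(0,\infty)$, define
$$\underline G(z)=\exp\mathbf E\ln G(\tilde z),\qquad\overline G(z)=\mathbf E\,G(\tilde z),$$
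where the expectations are over the erasures only. For a positive function $f$ on strings and $r\ne0$, write $\|f\|_r=(\mathbf Ef^r)^{1/r}$, the letters being independent with law $P$.

**Lemma 3.** Suppose that $G(s)\le\Gamma G(s')$ whenever $s'$ is obtained from $s$ by erasing one letter. Then, for every $P$ and every $m$,
$$\|\underline G\|_a\le\|\overline G\|_{-a}.$$

*Proof.* First let $m=1$, and put $g(c)=G(c)/G(*)\le\Gamma$. By the inequality of arithmetic and geometric means and Lemma 2,
$$\mathbf E\,\underline G^{\,a}\cdot\mathbf E\,\overline G^{\,-a}=\mathbf E\,g^{a\lambda}\cdot\mathbf E(\eta+\lambda g)^{-a}\le\Big(\tfrac12\mathbf E\big[g^{a\lambda}+(\eta+\lambda g)^{-a}\big]\Big)^2\le1.$$
This is the claim.

For $m>1$ we use induction. For $s\in\mathcal A\cup\{*\}$, let $G_s=G(s,\cdot)$ and $\Phi(s)=\|\underline{G_s}\|_a$. Each $G_s$ satisfies the hypothesis, so $\Phi(s)\le\|\overline{G_s}\|_{-a}$. Also $G_c\le\Gamma G_*$ pointwise for $c\in\mathcal A$, so $\Phi(c)\le\Gamma\Phi(*)$.

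Fix the first letter $c$ and take norms over the other letters. Hölder's inequality gives
$$\|\underline G(c,\cdot)\|_a=\big\|(\underline{G_*})^\eta(\underline{G_c})^\lambda\big\|_a\le\Phi(*)^\eta\Phi(c)^\lambda=\underline\Phi(c).$$
The reverse Minkowski inequality, $\|f+f'\|_{-a}\ge\|f\|_{-a}+\|f'\|_{-a}$ for positive functions, gives
$$\|\overline G(c,\cdot)\|_{-a}=\big\|\eta\overline{G_*}+\lambda\overline{G_c}\big\|_{-a}\ge\eta\Phi(*)+\lambda\Phi(c)=\overline\Phi(c).$$
Now take norms over $c$ and apply the case $m=1$ to $\Phi$:
$$\|\underline G\|_a\le\|\underline\Phi\|_a\le\|\overline\Phi\|_{-a}\le\|\overline G\|_{-a}.\qquad∎$$

We now construct the code. Write $x$ for the message, $Y=Y^m$, and $Z$ for the first $m$ letters of the encoder's memory.

*Step 1: Regularizing the compressor.* Let $\sigma$ be a finite multiset of letters. List it in uniformly random order, append independent uniform letters if fewer than $t$ are present, and keep the first $t$ letters. Let $Q_0(x|\sigma)$ be the mean of $Q(x|\cdot)$ over this random string.

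If $\sigma$ consists of $j$ independent letters with law $P$, then
$$\mathbf E\log\frac1{Q_0(x|\sigma)}\le\mathbf E\log\frac1{Q(x|S^t)}+(t-j)^+\log k.\tag{3}$$
For $j\ge t$ this is Jensen's inequality. For $j<t$, each completion has weight $k^{-(t-j)}$ in the mean. Retain just one completion, drawn from $P^{t-j}$, and apply Jensen's inequality to the random order.

Next, add a geometric number of uniform letters to the multiset:
$$Q_1(x|\sigma)=\sum_{i\ge0}2^{-i-1}k^{-i}\sum_{c^i\in\mathcal A^i}Q_0(x|\sigma+c^i).$$
This is a distribution in $x$, and it satisfies
$$Q_1(x|\sigma)=\frac12Q_0(x|\sigma)+\frac1{2k}\sum_{c\in\mathcal A}Q_1(x|\sigma+c).$$
Therefore
$$Q_1(x|\sigma)\ge\tfrac12Q_0(x|\sigma),\qquad Q_1(x|\sigma+c)\le2k\,Q_1(x|\sigma).\tag{4}$$

*Step 2: The two averages.* Identify a partly erased string with the multiset of its remaining letters. The encoder and the decoder compute, respectively,
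$$V(x,z)=\mathbf E\log\frac1{Q_1(x|\tilde z)},\qquad W(x|y)=\mathbf E\,Q_1(x|\tilde y).$$
By (4), Lemma 3 applies to $G=Q_1(x|\cdot)$. Since $Y$ and $Z$ are independent, it gives
$$\mathbf E\left(\frac{2^{-V(x,Z)}}{W(x|Y)}\right)^a\le1.$$
By Markov's inequality,
$$\Pr\Big\{\log\frac1{W(x|Y)}>V(x,Z)+\frac1a\log\frac2{p_e}\Big\}\le\frac{p_e}2.\tag{5}$$

*Step 3: Hashing.* The seed supplies independent uniform words $\omega(x',j)\in\{0,1\}^j$, one for each $x'\in\mathcal A^n$ and $j\ge1$. The encoder sends $\omega(x,l)$, where
$$l=\Big\lceil V(x,z)+\frac1a\log\frac2{p_e}+\log\frac4{p_e}\Big\rceil.$$
Call a pair $(x',j)$ *admissible* for $y$ if $2^{-j}\le p_eW(x'|y)/4$. After reading $j$ bits, the decoder stops if they equal $\omega(x',j)$ for some admissible pair $(x',j)$. It then outputs the first such $x'$. The words at which it stops form a prefix-free set.

By (5), the pair $(x,l)$ is admissible except with probability $p_e/2$. When it is admissible, an error requires another admissible pair $(x',j)$ whose word is a prefix of $\omega(x,l)$. For each such pair this has probability at most $2^{-j}$. Summing over the admissible pairs gives at most
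$$\sum_{x'}2\cdot\frac{p_eW(x'|y)}4=\frac{p_e}2.$$
The total error probability is therefore at most $p_e$.

*Step 4: The length.* The number $J$ of unerased letters is binomial, with mean $\lambda m\ge t+\eta m$ and variance at most $\eta m$. Since $(v-c)^+\le v^2/(4c)$ for $c>0$,
$$\mathbf E(t-J)^+\le\frac{\mathbf E(\lambda m-J)^2}{4\eta m}\le\frac14.$$
Together with (3) and (4), this gives
$$\mathbf E\,l\le\mathbf E\log\frac1{Q(x|S^t)}+\frac{4\ln\Gamma}\delta\log\frac2{p_e}+\frac14\log k+\log\frac{16}{p_e}.$$
Since $\ln\Gamma\ge4$ and $\log(2/p_e)\ge2$, the last two terms sum to at most $\ln\Gamma\,\log(2/p_e)$. ∎

### C. Proof of Theorem 3

We use rare letters that are expensive to describe. Mourtada [11] used one such letter to obtain a term of order $\log k\,\log(1/p_e)$ in density estimation at confidence $1-p_e$. Using many of them produces the factor $1/\delta$. In this proof, $O(1)$ terms do not depend on $k$ or $u$.

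Put $L=\ln(1/p_e)$ and $K=\lfloor L/(64\delta^2)\rfloor$. The hypotheses give $L/(128\delta^2)\le K\le m/2$. Let $b=\lfloor\log((k-1)/K)\rfloor=\log k-O(1)$. The alphabet then contains a null letter and all pairs $(i,c)$ with $1\le i\le K$ and $c\in\{0,1\}^b$.

For $v\in(\{0,1\}^b)^K$, let $P_v$ give mass $1/m$ to each letter $(i,v_i)$ and the remaining mass to the null letter. The class consists of all $P_v$. Each has $nH(P_v)=O(1)$. A given index $i$ occurs in the message with probability $\pi=1-(1-1/m)^n\ge\frac12$.

With a common memory, code the sequence of indices and nulls by its known law. Then spend $b$ bits on each $v_i$ that occurs in the message but not in the memory. Mixing with the uniform distribution makes this compressor positive, at a cost of one bit. Since $m_\delta\ge(1-2\delta)m$,
$$\bar R_{\rm M}(n,m_\delta)\le bK\pi(1-1/m)^{(1-2\delta)m}+1.\tag{6}$$

Now take a distributed code with error probability at most $p_e$ on the class. Draw the decoder's memory instead from $P'_v$, which gives mass $(1-4\delta)/m$ to each $(i,v_i)$ and the rest to the null letter. Call this memory $Y'$. The law of the codeword length is unchanged.

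We have $\chi^2(P'_v\|P_v)\le2(4\delta)^2K/m$. So the likelihood ratio of the two memory laws has second moment at most $e^{32\delta^2K}\le p_e^{-1/2}$. By the Cauchy-Schwarz inequality, the error probability with $Y'$ is at most $p_e^{1/4}\le\delta/8$.

Let $v$ be uniform. Each $v_i$ that occurs in $X^n$ but not in $Y'$ contributes $b$ bits of conditional entropy. Hence
$$H(X^n|Y')\ge bK\pi\Big(1-\frac{1-4\delta}m\Big)^m\ge bK\pi(1-1/m)^{(1-4\delta)m}.$$
There are at most $(K+1)^n2^{bK}$ possible messages. Lemma 1 with $B=bK+O(1)$ therefore gives
$$\bar R^{p_e}_{\rm D}(n,m,u)\ge bK\pi(1-1/m)^{(1-4\delta)m}-\frac{bK\delta}8-O(1).\tag{7}$$

Finally, $(1-1/m)^m\ge\frac14$ and $(1-1/m)^{-2\delta m}\ge1+2\delta$. So the powers of $1-1/m$ in (6) and (7) differ by at least $\delta/2$. Subtracting (6) from (7) leaves at least
$$\frac{bK\delta}8-O(1)\ge\frac{L\log k}{1024\,\delta}-O(1),$$
which exceeds the claimed term for large $k$. ∎

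### D. Proof of Theorem 4 and Corollary 5

If $\delta N<2$, send the message uncompressed. This takes at most $\frac2\delta\log k+1\le\mathcal F_2$ bits.

Otherwise, cut the message into blocks of length $\lfloor\delta N/2\rfloor$, the last possibly shorter. There are at most $\lceil4/\delta\rceil\le5/\delta$ blocks. We send them in order. Earlier blocks serve as common memory, and later blocks serve as private memory for the encoder.

Consider the block with positions $i_0+1,\dots,i_0+\beta$. Put
$$\mu=\min\{m,\,N-i_0-\beta\},\qquad\tau=\lfloor(1-\delta/2)\mu\rfloor.$$
For every $i\ge i_0$,
$$\tau+i\ge\min\{m_\delta+i,\,N_\delta\}.\tag{8}$$
Indeed, if $\mu=m$, then $\tau\ge m_\delta$. Otherwise $\tau+i_0=\lfloor N-\beta-\delta\mu/2\rfloor\ge N_\delta$.

Given the past $x^{i_0}$, define a compressor for the block, with memory $\tau$, by
$$Q\big(x_{i_0+1}^{i_0+\beta}\,\big|\,s^\tau\big)=\prod_{i=i_0}^{i_0+\beta-1}q_i(x_{i+1}\,|\,s^\tau x^i).$$
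Here $q_i$ reads only as many initial letters of the string $s^\tau x^i$ as it needs. By (8), there are enough.

If $\mu=0$, use a Shannon code for $Q$. Otherwise, apply Theorem 2 to $Q$, with parameters $\mu$, $\delta/2$ and $\delta p_e/5$ in place of $m$, $\delta$ and $p_e$. The decoder uses $Y^\mu$. The encoder uses the first $\mu$ letters of $(X_{i_0+\beta+1}^n,Z^u)$. Conditionally on $X^{i_0+\beta}$, these are two independent samples from $P^\mu$, as the theorem requires.

The expected length for this block is at most
$$\beta H(P)+\sum_{i=i_0}^{i_0+\beta-1}R(q_i,P)+\frac{10}\delta\ln(30k)\log\frac{10}{\delta p_e}.$$
When supplied with the true past, its decoder errs with probability at most $\delta p_e/5$. If none of these error events occurs, the blocks and the ends of their codewords are all recovered in turn. Summing over the blocks proves Theorem 4. ∎

For Corollary 5, let $u=0$, and let $Q$ be any compressor with memory $m_\delta$. Put $r=n_\delta-m_\delta+1$, so that
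$$(1-\delta)(n-m)\le r\le n.$$

For $i<r$, let $q_i$ be the conditional law of $x_{i+1}$ under $Q$, given the memory and $x^i$. It has memory $m_\delta+i\le n_\delta$. The chain rule and nonnegativity of divergence give $\sum_{i<r}R(q_i,P)\le R(Q,P)$.

For $i\ge r$, let $q_i$ be the average of $q_0,\dots,q_{r-1}$, each applied to a prefix of the $n_\delta$ available letters. This is the averaging device of [13]. By convexity, $R(q_i,P)\le R(Q,P)/r$.

Thus $\sum_{i<n}R(q_i,P)\le\frac nrR(Q,P)$ for every $P$. Apply Theorem 4 and optimize over $Q$. ∎

### E. Proof of Theorem 6

The construction uses the threshold property of polynomials that underlies secret sharing [14]. For $1\le r\le w_0$, let $D_r=\#\{j\ge0:w_j\ge r\}$. Then $\#\{r:D_r>j\}=w_j$.

Let $\mathbb F$ be the field with $2^b$ elements, and fix a subset $T\subset\mathbb F$ of size $b$. The alphabet is $T\times\mathbb F^{w_0}$. The class contains two kinds of sources.

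- A source of the *first kind* emits $(\xi,f_1(\xi),\dots,f_{w_0}(\xi))$. The point $\xi$ is uniform on $T$, and each $f_r$ is a fixed polynomial of degree less than $D_r$.
- A source of the *second kind* does the same, except that each coordinate with $D_r\ge N$ is replaced by fresh uniform noise.

Among any fixed number of letters, the points are distinct except with probability $O(1/b)$.

*The learning curve.* Given $j$ letters, predict the new point uniformly. If $j\ge D_r$ and the first $D_r$ points are distinct, predict coordinate $r$ by an equal mixture of the uniform law and the value interpolated from those letters. Otherwise predict it uniformly.

Under either kind of source, coordinate $r$ contributes at most one bit of redundancy in the first case and at most $b$ bits in the second. Hence $\rho_j\le bw_j+O(1)$.

*The converse.* Choose the polynomials independently and uniformly. Write $\mathbf E_1$ and $\mathbf E_2$ for expectations under the resulting mixtures of the two kinds.

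Under the second mixture, condition on the $n+m$ points of $X^n$ and $Y^m$, and suppose they are distinct. Given $Y^m$, a coordinate with $D_r\ge N$ contributes $nb$ bits of entropy to the message. A coordinate with $D_r<N$ contributes $b\min\{n,(D_r-m)^+\}$ bits. In both cases, the contribution is $b$ times the number of $i\in\{0,\dots,n-1\}$ with $D_r>\min\{m+i,N-1\}$. Therefore
$$H(X^n|Y^m)\ge n\log b+b\sum_{i=0}^{n-1}w_{\min\{m+i,\,N-1\}}-O(1).$$
With $B=n\log k$, Lemma 1 gives
$$\mathbf E_2\min\{l,B\}\ge H(X^n|Y^m)-p_eB-1.$$

A uniform polynomial with at least $N$ coefficients takes independent uniform values at any $N$ distinct points. So the laws of the encoder's data $(X^n,Z^u)$ under the two mixtures are within $O(1/b)$ in total variation. Since $B=O(b)$,
$$\mathbf E_1\,l\ge\mathbf E_2\min\{l,B\}-O(1).$$
Every source of the first kind has $nH(P)=n\log b$. Combining the last three displays shows that one of them has the claimed redundancy. ∎

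### F. Proof of Proposition 7

We reduce the number of seeds by Newman's argument [15]. We then select a seed from the order of the encoder's letters, in the manner of Elias [16].

Construct the code of Sec. VI-B with $\epsilon=p_e/3$ in place of $p_e$. Both $l$ and $W(\cdot|z)$ depend on $z$ only through its type. Let $M$ be the least power of two exceeding $6(n+2m)\ln k/\epsilon$, and draw $M$ independent seeds.

Fix $(x,y,z)$ such that $(x,l)$ is admissible for $y$. Each seed causes an error with probability at most $\epsilon/2$. By the Chernoff bound, more than $\epsilon M$ seeds do so with probability at most $e^{-\epsilon M/6}<k^{-(n+2m)}$. Hence there is one list of $M$ seeds in which at most $\epsilon M$ fail for each such triple. Fix this list.

The encoder uses one bit to announce which of two cases holds.

*The type class of $z$ has at least $M$ elements.* The encoder sends the rank of $z$ in its type class, modulo $M$, and uses the seed with that index. Given $Y$ and the type of $Z$, each index has probability at most $2/M$. The probability of an error in this case is therefore at most $\epsilon/2+2\epsilon\le p_e$.

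*The type class has fewer than $M$ elements.* Take a maximal family of disjoint pairs of positions at which $z$ has unequal letters. Swapping within any subset of these pairs gives distinct strings of the same type, so there are fewer than $\log M$ pairs. All unpaired positions carry the same letter. Hence at most $k^{2\log M+1}$ types fall under this case.

The encoder sends the type, followed by the Shannon codeword of $x$ for $W(\cdot|z)$. By Jensen's inequality, this codeword has length at most $\lceil V(x,z)\rceil\le l$. No error occurs.

In both cases the total length is at most $l+(2\log M+1)\log k+2$. Since $n+m\le N$ in Theorem 2, we have $\log M=O(\log(N\log k/p_e))$. This proves the claim for Theorem 2. Applying it to each block in Sec. VI-D, where $\beta+\mu\le N$, proves the claim for Theorem 4 and Corollary 5. ∎

## VII. Conclusion

We studied UC-DIS for arbitrary classes of memoryless sources on a finite alphabet. With a public seed, two independent memories can replace a slightly shorter common memory in any compressor. The penalty is independent of all sequence lengths, and its order is optimal for large alphabets and small $\delta$ and $p_e$.

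An encoder without a memory can use its own message instead. It then benefits from the decoder's training up to about the length of that message, and in the worst case no further. We leave open whether a penalty independent of the sequence lengths holds for general classes of sources with memory, and whether decoding can be made efficient.

## References

[1] A. Beirami and F. Fekri, "On lossless universal compression of distributed identical sources," *Proc. IEEE ISIT*, 2012.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] A. Beirami and F. Fekri, "Universal compression with side information from a correlated source," arXiv:1901.03625.

[4] B. Juba, A. T. Kalai, S. Khanna, and M. Sudan, "Compression without a common prior: An information-theoretic justification for ambiguity in language," *Proc. Innovations in Computer Science*, 2011.

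[5] M. Braverman and B. Juba, "The price of uncertain priors in source coding," arXiv:1811.08976.

[6] L. Breiman, "Bagging predictors," *Machine Learning*, vol. 24, 1996.

[7] J. A. Soloff, R. F. Barber, and R. Willett, "Bagging provides assumption-free stability," arXiv:2301.12600.

[8] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.

[9] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[10] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

[11] J. Mourtada, "Estimation of discrete distributions in relative entropy, and the deviations of the missing mass," arXiv:2504.21787.

[12] V. Kostina, Y. Polyanskiy, and S. Verdú, "Variable-length compression allowing errors," arXiv:1402.0608.

[13] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

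[14] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[15] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.

[16] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, 1972.
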